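# THE TRADE-OFF BETWEEN FIT AND DISCRIMINATION IN HIGH-DIMENSIONAL EXEMPLAR CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative Exemplar Clustering (DEC) adds a kernel cut, derived from the error of the plug-in classifier, to the cost of representing data by exemplars. We determine its global optimum, with no restriction on the number of clusters, when the sample size tends to infinity and the dimension $d$ is large. For positive $C^2$ densities that are log-concave, or satisfy a weaker Hessian bound, and for dissimilarities that include squared Euclidean distance, the normalized optimum with balancing parameter $\lambda$ asymptotically equals the optimum of the total variation relaxation with parameter $\sqrt2\,\lambda$. For such data with i.i.d. coordinates and an additive dissimilarity, we obtain a single-letter rate-distortion formula in which the square root of Fisher information replaces mutual information. For squared distance and a mixture of a fixed number of unit-covariance Gaussians with means at least $2\sqrt{\log d}$ apart, we prove a sharp threshold at $\lambda=1/\sqrt2$. Above it DEC recovers the components without knowing their number, and below it DEC produces at least $2^{d/2}$ clusters.

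***Index Terms***— Exemplar-based Clustering, Convex Relaxation, Rate-Distortion Theory, Fisher Information

## 1. INTRODUCTION

Exemplar-based methods such as Affinity Propagation [2] represent each cluster by one of its members and let the objective decide how many clusters to use. [3] relates this approach to lossy compression. When the number of exemplars is what is penalized, the best possible fit in high dimension is described by Shannon's rate-distortion theory [4].

DEC [1] instead penalizes a bound on the misclassification error of the plug-in classifier trained on the cluster labels. [5, 6] connect this bound to the density-weighted area of the cluster boundaries, and [7] proves variational convergence of graph cuts to weighted perimeters. These results identify a limiting problem without solving it. They do not say how much fit must be given up for discrimination, or when the combined objective selects the correct number of clusters. DEC is also a Potts labeling problem. For such problems [8] rounds the linear programming relaxation at a loss of a factor 2, which is unavoidable on general graphs, and [9] obtains the same factor for the total variation relaxation in the continuum.

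The closest geometric results concern foams. [10] constructs tilings with small boundary by correlated sampling. Recent work [11] proves that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume. Its lower bound combines Gaussian smoothing, the multi-bubble theorem of [12] and exponential waiting times, and Lemma 1(c) below follows that approach. These works treat Lebesgue measure and congruent cells, with no data term.

In this paper we solve the DEC trade-off asymptotically, letting first the sample size and then the dimension grow. Under a Lipschitz condition on the dissimilarity and a one-sided Hessian bound on the log-density, Theorem 1 shows that passing from soft to hard clusterings amounts to multiplying the discriminative term by exactly $\sqrt2$. The main new tool is a two-stage rounding that sorts labels by the size of their logarithmic gradients. Theorem 2 evaluates the optimum for i.i.d. coordinates and additive dissimilarities. Theorem 3 finds the sharp threshold for recovering a separated mixture of unit-covariance Gaussians. All results concern global minimizers, rather than the output of belief propagation.

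## 2. THE MODEL

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with law $\mu$ on $\mathbb R^d$. Throughout, $\mu$ has a finite second moment and a positive continuous density $f$. We write $\gamma$ for the standard Gaussian measure, $g$ for an independent vector with law $\gamma$, and $B_R$ for the centered ball of radius $R$.

### 2.1. Discriminative Exemplar Clustering

The indicator $e_l\in\{1,\dots,n\}$ names the exemplar of $\mathbf x_l$, and $\mathbf e$ is *consistent* if $e_{e_l}=e_l$ for all $l$. Let $K_h$ be the density of $\mathcal N(0,h^2\mathrm I)$, and put

$$\hat f(x)=\frac1n\sum_lK_h(x-\mathbf x_l),\qquad G_{lm}=\frac{K_h(\mathbf x_l-\mathbf x_m)}{\sqrt{\hat f(\mathbf x_l)\hat f(\mathbf x_m)}}.$$

We take $h=\Theta(n^{-\alpha})$ with $0<\alpha<1/d$, which covers the bandwidths in Theorem 1 of [1]. For $\lambda>0$, DEC minimizes

$$\Psi_n(\mathbf e)=\frac1n\sum_lS(\mathbf x_l,\mathbf x_{e_l})+\frac{\lambda}{\sqrt d}\cdot\frac{\sqrt{\pi/2}}{n^2h}\sum_{l,m}\mathbb 1_{\{e_l\ne e_m\}}G_{lm}\tag{1}$$

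over consistent $\mathbf e$. The prefactors only rescale the objective and the balancing parameter of [1]. We assume throughout:

**(A)** $S\ge0$, and $\sqrt{1+S(x,y)}$ is $d^{-1/2}$-Lipschitz in each argument.

Examples are $|x-y|^2/d$, $|x-y|/\sqrt d$ and $\|x-y\|_1/d$. Thus $S$ is a fixed function, as in [2]. We do not treat the bandwidth-dependent choice $\exp(-G_{lm})$ made in [1].

### 2.2. The Large-Sample Objective

A *clustering* $\mathcal A=(A_i,y_i)$ is a finite partition of $\mathbb R^d$, up to null sets, into sets of locally finite perimeter, together with points $y_i\in\mathbb R^d$. Writing $|\nabla\mathbb 1_A|$ for the perimeter measure, define

$$D(\mathcal A)=\sum_i\int_{A_i}S(x,y_i)\,d\mu,\qquad \mathrm{Per}_\mu(\mathcal A)=\frac12\sum_i\int f\,d|\nabla\mathbb 1_{A_i}|,$$

$$\Psi(\mathcal A)=D(\mathcal A)+\frac{\lambda}{\sqrt d}\mathrm{Per}_\mu(\mathcal A),\qquad \mathrm{OPT}(\lambda)=\inf_{\mathcal A}\Psi(\mathcal A).$$

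The next statement adapts the arguments of [5, 7] to an unbounded number of exemplars.

**Proposition 1.** *For fixed $d$, $\min_{\mathbf e}\Psi_n(\mathbf e)\to\mathrm{OPT}(\lambda)$ in probability as $n\to\infty$.*

*Proof.* A clustering of $B_R$ extends to $\mathbb R^d$ by adding the cell $B_R^c$ with exemplar $0$. The additional cost is

$$\epsilon_R=\int_{B_R^c}S(x,0)\,d\mu+\frac{\lambda}{\sqrt d}\int_{\partial B_R}f,\qquad \liminf_{R\to\infty}\epsilon_R=0.$$

Tile space by cubes of side $n^{-\alpha'}$, where $\alpha<\alpha'<1/d$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely $\hat f/f\to1$ and every cube contains $1+o(1)$ times its expected number of points, both uniformly on bounded sets.

**Upper bound:** Fix a clustering of finite cost that has $B_R^c$ as a cell. Choose distinct sample points converging to the $y_i$. Assign these points to themselves, and the other points of $A_i$ to the $i$-th of them. The first term of (1) tends to $D(\mathcal A)$.

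Pairs at distance greater than 1 are negligible, since $\hat f(\mathbf x_l)\ge K_h(0)/n$. The self-assignments change the second term by $O(1/(nh))$. After $\hat f$ is replaced by $f$, the remaining sum divided by $n^2h$ is a U-statistic. Its mean is at most

$$\frac1{2h}\sum_i\mathbb E\,\mathbb 1_{\{|hg|\le1\}}\int|\mathbb 1_{A_i}(x+hg)-\mathbb 1_{A_i}(x)|\sqrt{f(x)f(x+hg)}\,dx\le\sqrt{2/\pi}\,\mathrm{Per}_\mu(\mathcal A)+o(1),$$

by the translation estimate for functions of bounded variation. Its kernel is $O(h^{-d-1})$, with conditional mean $O(1/h)$ given one argument. Its variance is therefore $O(1/(nh)+1/(n^2h^{d+1}))=o(1)$.

**Lower bound:** Suppose $\Psi_n(\mathbf e^n)\to L<\infty$ along a subsequence, and fix $R,\epsilon$. By (A), on $B_{R+1}$ each $S(\cdot,y)$ either dominates $S(\cdot,0)$ or belongs to a fixed bounded equicontinuous family. Hence there are $y_1,\dots,y_k$ such that every $y$ has an $i$ with $S(\cdot,y_i)\le S(\cdot,y)+\epsilon$ on $B_{R+1}$. Merge the clusters into $k$ groups accordingly. This does not increase the cut.

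Let $u^n(x)$ be the vector of group frequencies in the cube containing $x$. For each fixed $r$,

$$\frac1{n^2}\sum_{l,m}\mathbb 1_{\{e^n_l\ne e^n_m\}}G_{lm}\ge(1-o(1))\,\mathbb E\,\mathbb 1_{\{|g|\le r\}}\int_{B_{R+1}}\big(1-\langle u^n(x),u^n(x+hg)\rangle\big)\,d\mu.$$

The left side is $O(h)$. Probability vectors satisfy

$$1-\langle u,u'\rangle\ge\max\big(\tfrac12\|u-u'\|_1,\ 1-\|u\|_\infty\big).$$

So the mollification of $u^n$ at scale $h$ is bounded in $BV(B_R)$ and lies within $O(h)$ of $u^n$ in $L^1(B_R)$, and a subsequence of $u^n$ converges in $L^1(B_R)$ to the indicator vector of a partition $(A_i)$ of $B_R$.

The difference quotients converge as distributions to $g\cdot\nabla\mathbb 1_{A_i}$. Apply lower semicontinuity of the variation and Fatou's lemma, and let $r\to\infty$. Together with the choice of the $y_i$, this shows that the extended clustering has cost at most $L+\epsilon+\epsilon_R$. ∎

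### 2.3. The Relaxed Objective

A *soft clustering* $W=(W_i,y_i)$ consists of finitely many exemplars and locally Lipschitz functions $W_i\ge0$ with sum 1. Define

$$D(W)=\sum_i\int S(x,y_i)W_i\,d\mu,\qquad T(W)=\frac12\sum_i\int|\nabla W_i|\,d\mu,$$

$$\mathrm{REL}(\lambda)=\inf_W\Big\{D(W)+\frac{\lambda}{\sqrt d}T(W)\Big\}.$$

For each list of candidate exemplars this is a convex problem, the continuum form of the relaxation in [8]. The following assumption holds, in particular, for every positive log-concave $C^2$ density.

**(B)** $f=e^{-V}$, where $V\in C^2$ and $\nabla^2V\succeq-M\mathrm I$ with $0\le M\le d^{1/8}/2$.

**Theorem 1.** *(Optimal Value of DEC) There is an absolute constant $C$ such that, under (A) and (B), for all $\lambda>0$,*

$$\big|\mathrm{OPT}(\lambda)-\mathrm{REL}(\sqrt2\,\lambda)\big|\le C\,d^{-1/8}\big(1+\lambda+\mathrm{OPT}(\lambda)\big).\tag{2}$$

The two directions are proved in Sections 2.4 and 2.5, where $\delta=d^{-1/8}$ and $C$ denotes absolute constants.

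### 2.4. From Hard to Soft Clusterings

We use three published results. Let $\nu$ be a probability measure with density $e^{-\Theta}$, where $\Theta\in C^2$ and $\nabla^2\Theta\succeq\ell^{-2}\mathrm I$.

- By [14], $\nu$ is the image of $\gamma$ under an $\ell$-Lipschitz map.
- By [15, (1.7)], $|\mathrm{Cov}_\nu(\phi,\psi)|\le\ell^2\|\nabla\phi\|_{L^1(\nu)}\|\nabla\psi\|_\infty$ for locally Lipschitz $\phi,\psi\in L^2(\nu)$.
- By [12], in dimension at least $k-1$, the least Gaussian perimeter of a partition into $k$ cells with given positive masses is that of the partition $\Omega_i=\{x\in\mathbb R^k:x_i-b_i=\max_j(x_j-b_j)\}$ with those masses. Adding dummy coordinates makes this a lower bound in every dimension.

**Lemma 1.** *Let $\nu$ be as above, and let $\phi:\mathbb R^d\to[0,1]$ have mean $p$ under $\nu$.*

*(a) $|\mathrm{Cov}_\nu(\phi,x)|\le\ell\,p\sqrt{2\log(1/p)}$.*

*(b) If $\phi$ is locally Lipschitz, $|\mathrm{Cov}_\nu(\phi,x)|\le\ell^2\int|\nabla\phi|\,d\nu$.*

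*(c) For an absolute constant $C_0$, every partition with $\nu$-masses $v_i$ satisfies*

$$\sqrt2\,\ell\,\mathrm{Per}_\nu(\mathcal A)\ge\sum_iv_i\big(\sqrt{2\log(1/v_i)}-C_0\big)_+.$$

*Proof.* (a) Let $L$ be an affine function with unit gradient and $\nu$-mean zero. By [14] and Gaussian concentration, $\int e^{sL}d\nu\le e^{s^2\ell^2/2}$. Jensen's inequality gives $\exp(\frac sp\int\phi L\,d\nu)\le e^{s^2\ell^2/2}/p$, and we optimize over $s$. Part (b) is [15] with $\psi$ linear.

(c) Taking preimages under the map of [14] gives a partition with Gaussian masses $v_i$ and Gaussian perimeter at most $\ell\,\mathrm{Per}_\nu(\mathcal A)$. This follows by smooth approximation of each indicator, the chain rule and lower semicontinuity. By [12], it remains to treat $\Omega$ with $\ell=1$.

The divergence theorem gives $\sum_i\int_{\Omega_i}x_i\,d\gamma=\sqrt2\,\mathrm{Per}_\gamma(\Omega)$. By its definition, $\Omega$ maximizes the left side among partitions with masses $v_i$. Compare it with the partition that selects the largest $\Phi(x_i)^{1/v_i}$, where $\Phi$ is the normal distribution function. The variables $-\log\Phi(x_i)/v_i$ are independent exponentials with rates $v_i$. Hence cell $i$ has mass $v_i$, and conditionally on it $x_i$ has distribution function $\Phi^{1/v_i}$. For $N\ge1$ the distribution $\Phi^N$ has nonnegative mean, which equals $\sqrt{2\log N}+o(1)$ as $N\to\infty$. ∎

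Let $t>0$ with $Mt<1$, let $X\sim\mu$, and put $Z=X+\sqrt t\,g$. The conditional law $\mu_z$ of $X$ given $Z=z$ has density proportional to $f(x)e^{-|x-z|^2/2t}$. Lemma 1 applies to it with $\ell^2=\kappa t$, where $\kappa=1/(1-Mt)$. For bounded $\phi$ we have

$$\bar\phi(z):=\int\phi\,d\mu_z,\qquad\nabla\bar\phi(z)=t^{-1}\mathrm{Cov}_{\mu_z}(\phi,x).\tag{3}$$

**Proposition 2.** *For a clustering $\mathcal A$, let $v_i(z)=\mu_z(A_i)$. For every set $\mathcal I$ of labels,*

$$\sum_{i\in\mathcal I}\mathbb E|\nabla v_i(Z)|\le\sqrt2\,\kappa\,\mathrm{Per}_\mu(\mathcal A)+C_0\sqrt{\kappa/t}\,\sum_{i\in\mathcal I}\mu(A_i).\tag{4}$$

*Proof.* By (3) and Lemma 1(a) and (c),

$$\sum_{i\in\mathcal I}|\nabla v_i(z)|\le\frac\ell t\Big(\sqrt2\,\ell\,\mathrm{Per}_{\mu_z}(\mathcal A)+C_0\sum_{i\in\mathcal I}v_i(z)\Big).$$

Take expectations. The density of $\mu_Z$ averages to $f$ at every point. ∎

For the rest of Section 2 take $t=\delta^2$, so that $\kappa\le1+\delta$. For a hard or soft clustering $W$, put $\tilde W_i(x)=\mathbb E\,\bar W_i(x+\sqrt t\,g)$, with the same exemplars.

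Draw $X'$ from $\mu_Z$, conditionally independently of $X$, and draw a label $\iota$ from $W(X')$. Then $D(W)=\mathbb E S(X',y_\iota)$ and $D(\tilde W)=\mathbb E S(X,y_\iota)$. Since $\mathbb E|X-X'|^2\le4td$, assumption (A) and Minkowski's inequality give

$$\sqrt{1+D(\tilde W)}\le\sqrt{1+D(W)}+2\delta.\tag{5}$$

For $W_i=\mathbb 1_{A_i}$, (4) gives $\sqrt2\,T(\tilde W)\le\kappa\,\mathrm{Per}_\mu(\mathcal A)+C/\delta$. Consequently

$$1+\mathrm{REL}(\sqrt2\lambda)\le(1+C\delta)(1+\mathrm{OPT}(\lambda))+C\delta\lambda.\tag{6}$$

### 2.5. From Soft to Hard Clusterings

#### 2.5.1. Rounding with Exponential Clocks

We first compute the boundary area produced by the exponential clock rounding used in [13].

**Lemma 2.** *Let $u_1,\dots,u_k$ be positive locally Lipschitz functions with sum 1, and let $s_i=\nabla\log u_i$. Let $\xi_i$ be independent standard Gumbel variables, and let $A_i$ be the closed set on which $\log u_i+\xi_i$ is maximal. Then $\Pr[x\in A_i]=u_i(x)$, and the expectation of $\frac12\sum_i|\nabla\mathbb 1_{A_i}|$ has Lebesgue density*

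$$\frac12\sum_{i,j}u_iu_j|s_i-s_j|\le\min\Big\{\sum_i|\nabla u_i|,\ \min_{b\in\mathbb R^d}\Big(\frac12\sum_iu_i|s_i+b|^2\Big)^{1/2}\Big\}.\tag{7}$$

*Proof.* We have $A_i=\{\varphi\le\xi_i\}$, where $\varphi=\max_{j\ne i}(\log u_j+\xi_j)-\log u_i$. By the coarea formula, the average of $|\nabla\mathbb 1_{A_i}|$ over $\xi_i$ is $\psi(\varphi)|\nabla\varphi|\,dx$, where $\psi$ is the Gumbel density.

At a fixed $x$, the maximizing index equals $j$ with probability $u_j/(1-u_i)$. It is independent of $\varphi(x)$, which is a Gumbel variable shifted by $\log((1-u_i)/u_i)$. A difference of independent Gumbel variables is logistic, so $\Pr[\varphi\le\xi_i]=u_i$ and $\mathbb E\psi(\varphi)=u_i(1-u_i)$. This proves the formula. The bounds follow from the triangle and Cauchy–Schwarz inequalities. ∎

If the $|s_i|$ are all equal, the second bound loses only $\sqrt2$ against $\frac12\sum_i|\nabla u_i|$. If they are very unequal, the loss can approach 2. We therefore sort the labels by $|s_i|$, and must show that the boundaries between the resulting grades are cheap.

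#### 2.5.2. Grading the Labels

Let $U_{im}$ be positive Lipschitz functions with sum 1, indexed by finitely many labels $i$ and by *grades* $m=1,2,\dots$. Put

$$U_i=\sum_mU_{im},\qquad p_m=\sum_iU_{im},\qquad\bar p_m=\int p_m\,d\mu,\qquad I_m=\sum_i\int\frac{|\nabla U_{im}|^2}{U_{im}}\,d\mu,$$

$$\Gamma=D(U)+\frac{\lambda}{\sqrt d}\sum_m\Big(\sqrt{\bar p_mI_m/2}+2\int|\nabla p_m|\,d\mu\Big).\tag{8}$$

**Proposition 3.** *Under (A) and (B), for every soft clustering $W$ with $T(W)<\infty$ there is such a family, with the same exemplars, for which*

$$1+\Gamma\le(1+C\delta)\Big(1+D(W)+\frac{\sqrt2\lambda}{\sqrt d}T(W)\Big)+C\delta\lambda,\qquad\sum_mm\,\bar p_m\le\frac{2T(U)}{\delta\sqrt d}+C.\tag{9}$$

*Proof.* **Smoothing:** Discard labels with $W_i\equiv0$, and let $u_i^\tau(x)=\mathbb E\,\bar W_i(x+\sqrt\tau g)$. Choose $\tau$ uniformly in $[t/2,t]$, then $b\sim\mathcal N(0,(t-\tau)\mathrm I)$, and set $U_i(x)=u_i^\tau(x+b)$. The average of $U$ over $b$ is $\tilde W$. By (3) and Lemma 1(b),

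$$\mathbb E D(U)=D(\tilde W),\qquad\mathbb E T(U)\le\frac12\sum_i\mathbb E|\nabla\bar W_i(Z)|\le\kappa T(W).\tag{10}$$

Let $s_i=\nabla\log U_i$. For fixed $x,\tau,b$, we have $s_i(x)=\tau^{-1/2}\mathbb E[g\mid\iota=i]$, where $\iota$ is drawn from $\bar W(x+b+\sqrt\tau g)$. Hence $\sum_iU_i|s_i|^2\le d/\tau$. Moreover, for any $a_i\in[0,1]$ and $p=\sum_ia_iU_i(x)$, Lemma 1(a) with $\nu=\gamma$ gives

$$\Big|\sum_ia_i\nabla U_i(x)\Big|\le p\sqrt{2\log(1/p)/\tau}.\tag{11}$$

Each $u=u_i^\tau$ solves the heat equation, so it satisfies the Bochner identity

$$\Big(\partial_\tau-\frac12\Delta\Big)\frac{|\nabla u|^2}{u}=-u\,\|\nabla^2\log u\|_F^2.$$

All terms here are bounded for $\tau\in[t/2,t]$, because Hölder's inequality gives $|\nabla^ju|=O(u^\theta)$ for every $j$ and every $\theta<1$. It follows that

$$\frac{d}{d\tau}\,\mathbb E_b\sum_iU_i|s_i|^2=-\mathbb E_b\sum_iU_i\|\nabla s_i\|_F^2.$$

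Integrating over $[t/2,t]$ and using $\sum_iU_i|s_i|^2\le2d/t$, we obtain

$$\mathbb E H^2\le4d/t^2,\qquad\text{where }H^2=\sum_i\int U_i\|\nabla s_i\|_F^2\,d\mu.\tag{12}$$

**Sorting:** Put $w=\delta\sqrt d$. For $r\ge0$ and $m\ge1$, let $\chi_m(r)$ be proportional to $e^{-|r/w-m|}$, with $\sum_m\chi_m(r)=1$. Then

$$|(\log\chi_m)'|\le2/w,\qquad\sum_m\chi_m(r)(r-mw)^2\le Cw^2.\tag{13}$$

Define $U_{im}=U_i\,\chi_m(|s_i|)$. These functions are Lipschitz, since $\nabla U_i$ and $U_i\nabla s_i$ are bounded.

Fix $\tau,b$, and give the triple $(x,i,m)$ the law $U_{im}(x)\mu(dx)$. Under this law $|s_i|$ has mean $2T(U)$, so (13) gives

$$w\sum_mm\,\bar p_m\le2T(U)+Cw.\tag{14}$$

This is the second claim of (9). Next,

$$|\nabla\log U_{im}|\le mw+\big||s_i|-mw\big|+\frac2w\|\nabla s_i\|_F.$$

Conditionally on $m$, the left side has $L^2$ norm $\sqrt{I_m/\bar p_m}$. Take conditional $L^2$ norms, average over $m$, and apply Jensen's inequality with (13) and (14). This gives

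$$\sum_m\sqrt{\bar p_mI_m}\le2T(U)+Cw+2H/w.\tag{15}$$

To bound the gradients of the grades, apply (11) with $a_i=\chi_m(|s_i(x)|)$:

$$|\nabla p_m|\le p_m\sqrt{2\log(1/p_m)/\tau}+\frac2w\sum_iU_{im}\|\nabla s_i\|_F.$$

We have $\sqrt{2L}\le1+L$ for $L\ge0$. Gibbs' inequality against the weights $2^{-m}$ gives $\sum_mp_m\log(1/p_m)\le\sum_mmp_m$. Thus (14) yields

$$\sum_m\int|\nabla p_m|\,d\mu\le\frac C{\sqrt t}\Big(1+\frac{T(U)}w\Big)+\frac{2H}w.\tag{16}$$

Finally, $t=\delta^2$, $\sqrt d=\delta^{-4}$ and $w=\delta^{-3}$. Hence $\mathbb E H/w\le2w$ by (12), while $t^{-1/2}\le w$ and $1/(w\sqrt t)=\delta^2$. By (5), (10), (15) and (16), the first claim of (9) holds in expectation over $(\tau,b)$. It therefore holds for some $(\tau,b)$. ∎

#### 2.5.3. Two-Stage Rounding

We show that $\mathrm{OPT}(\lambda)\le\Gamma$. Fix $m_*$, and combine all grades above $m_*$ into a grade $0$ of weight $p_0=1-\sum_{m=1}^{m_*}p_m$.

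**Choosing the grade:** Apply Lemma 2 to $(p_0,\dots,p_{m_*})$ to obtain closed cells $E_m$. By the first bound in (7), their expected perimeter is at most $2\sum_{m\ge1}\int|\nabla p_m|\,d\mu$.

**Choosing the exemplar:** Give $E_0$ the exemplar $0$. For each $1\le m\le m_*$, apply Lemma 2 independently to $(U_{im}/p_m)_i$, and use the resulting partition to subdivide $E_m$.

The final perimeter is at most that of $(E_m)$ plus, for each $m$, the part of the $m$-th inner perimeter lying in the closed set $E_m$. To see this, mollify the inner indicators, which still sum to 1, and apply the product rule.

Since $\Pr[x\in E_m]=p_m(x)$, the second bound in (7) with $b=\nabla\log p_m$ shows that the $m$-th contribution has expectation at most

$$\int\Big(\frac{p_m}2\sum_i\frac{|\nabla U_{im}|^2}{U_{im}}\Big)^{1/2}d\mu\le\sqrt{\bar p_mI_m/2}.$$

The expected value of $D$ is at most $D(U)+\int p_0\,S(x,0)\,d\mu$. Letting $m_*\to\infty$ gives $\mathrm{OPT}(\lambda)\le\Gamma$. By Proposition 3,

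$$1+\mathrm{OPT}(\lambda)\le(1+C\delta)(1+\mathrm{REL}(\sqrt2\lambda))+C\delta\lambda.$$

Together with (6), this proves Theorem 1. ∎

## 3. RESULTS FOR SPECIFIC DATA MODELS

### 3.1. Data with Independent Coordinates

Let $P$ be a law on $\mathbb R$ with finite second moment and density $e^{-V_0}$, where $V_0\in C^2$ and $V_0''$ is bounded below. Let $\rho(x,y)\ge0$ be such that $\sqrt{1+\rho}$ is 1-Lipschitz in each argument.

A *channel* $\omega=(\omega_a,y_a)$ is a soft clustering of $\mathbb R$. Its distortion and Fisher information are

$$D(\omega)=\sum_a\int\rho(x,y_a)\,\omega_a\,dP,\qquad J(\omega)=\sum_a\int\frac{(\omega_a')^2}{\omega_a}\,dP,$$

with the convention $0/0=0$.

**Theorem 2.** *(Single-Letter Formula) Let $\mu=P^{\otimes d}$ and $S(x,y)=\frac1d\sum_j\rho(x_j,y_j)$. For every $\lambda>0$,*

$$\lim_{d\to\infty}\mathrm{OPT}(\lambda)=F(\lambda):=\inf_\omega\Big\{D(\omega)+\lambda\sqrt{J(\omega)/2}\Big\}.\tag{17}$$

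*For $P=\mathcal N(0,1)$ and $\rho=(x-y)^2$,*

$$F(\lambda)=\min_{0<D\le1}\Big\{D+\lambda\sqrt{\frac{1-D}{2D}}\Big\}.\tag{18}$$

*Proof.* Assumption (A) holds, (B) holds for large $d$, and $\mathrm{OPT}(\lambda)\le\int\rho(x,0)\,dP$. Applying a channel independently to each coordinate gives a soft clustering with $D(W)=D(\omega)$ and, by Cauchy–Schwarz, $2T(W)\le\sqrt{dJ(\omega)}$. Theorem 1 now gives $\limsup\mathrm{OPT}(\lambda)\le F(\lambda)$. We turn to the converse.

**Selecting a grade:** By (6) and Proposition 3, there is a graded family with $\Gamma\le\mathrm{OPT}(\lambda)+o(1)$. Put

$$D_m=\frac1{\bar p_m}\sum_i\int S(x,y_i)U_{im}\,d\mu,\qquad J_m=\frac{I_m}{d\,\bar p_m}.$$

By (8), $\sum_m\bar p_m(D_m+\lambda\sqrt{J_m/2})\le\Gamma$. Also $2T(U)\le\sum_m\sqrt{\bar p_mI_m}=O(\sqrt d)$, so (9) gives $\sum_mm\bar p_m=O(1/\delta)$. Splitting at $m=d$, the grades with $\bar p_m<d^{-2}$ have total mass at most $1/d+O(1/(\delta d))=o(1)$. Hence some grade satisfies

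$$\bar p_m\ge d^{-2},\qquad D_m+\lambda\sqrt{J_m/2}\le\mathrm{OPT}(\lambda)+o(1).\tag{19}$$

**Reducing to one coordinate:** For this $m$ and $x\in\mathbb R$, let

$$\phi_{ij}(x)=\frac{\mathbb E[U_{im}(X)\mid X_j=x]}{d\,\bar p_m},\qquad q=\sum_{i,j}\phi_{ij},\qquad\omega_{ij}=\frac{\phi_{ij}}q.$$

Let $y_{ij}$ be the $j$-th coordinate of $y_i$. Then $\sum_{i,j}\int\rho(x,y_{ij})\,\omega_{ij}\,q\,dP=D_m$. By Cauchy–Schwarz,

$$\int\Big(\frac{(q')^2}q+q\sum_{i,j}\frac{(\omega_{ij}')^2}{\omega_{ij}}\Big)dP=\sum_{i,j}\int\frac{(\phi_{ij}')^2}{\phi_{ij}}\,dP\le J_m=O(1).\tag{20}$$

The measure $qP$ is the average of the marginals of $p_m\mu/\bar p_m$. Since $\mu$ is a product, superadditivity and convexity of relative entropy give

$$\mathrm{KL}(qP\,\|\,P)\le d^{-1}\log(1/\bar p_m)\to0.$$

Thus $q\to1$ in $L^1(P)$. By (20), $\sqrt q$ is bounded in the Sobolev space $H^1$ of each compact interval, so $q\to1$ locally uniformly.

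Fix $R$, and let $\vartheta(x)=\frac\pi2\min\{1,(|x|/R-1)_+\}$. Form the channel that outputs $y_{ij}$ with probability $\omega_{ij}\cos^2\vartheta$ and $0$ with probability $\sin^2\vartheta$. Its Fisher information at $x$ is $\cos^2\vartheta\sum(\omega_{ij}')^2/\omega_{ij}+4(\vartheta')^2$. This channel therefore has

$$J\le(1+o(1))J_m+\pi^2/R^2,\qquad D\le(1+o(1))D_m+\int_{|x|>R}\rho(x,0)\,dP.$$

Use (19), and let $d\to\infty$ and then $R\to\infty$. This gives $F(\lambda)\le\liminf\mathrm{OPT}(\lambda)$.

**Gaussian case:** If $J(\omega)<\infty$, integration by parts gives $\sum_a\int(x-y_a)(x\omega_a-\omega_a')\,dP=1$. Cauchy–Schwarz then yields the van Trees inequality $D(\omega)(1+J(\omega))\ge1$.

Conversely, quantize $X+J^{-1/2}g$ into finitely many intervals and output the conditional mean of $X$. This channel has positive weights and Fisher information at most $J$ at every $x$. Its distortion tends to $1/(1+J)$ as the quantization is refined. This proves (18). ∎

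### 3.2. Gaussian Mixtures and the Number of Clusters

Fix $Q\ge2$ and positive weights $\pi_q$ with sum 1. Let

$$\mu=\sum_{q=1}^Q\pi_q\gamma_q,\qquad\gamma_q=\mathcal N(\theta_q,\mathrm I),\qquad S(x,y)=|x-y|^2/d,$$

and assume $\Delta:=\min_{q\ne q'}|\theta_q-\theta_{q'}|\ge2\sqrt{\log d}$. Assumption (B) is not required here.

**Theorem 3.** *(Threshold for the Number of Clusters) Let $\lambda>0$ with $\lambda\ne\lambda_c:=1/\sqrt2$. There are $C,c,d_0>0$, depending only on $\lambda$ and $(\pi_q)$, such that for each $d\ge d_0$, with probability tending to 1 as $n\to\infty$, every minimizer of (1) has the following property.*

*(a) If $\lambda>\lambda_c$, the components can be matched to $Q$ distinct clusters so that all but a fraction $C(e^{-\Delta^2/8}+e^{-cd})$ of the points lie in the cluster matched to their component.*

*(b) If $\lambda<\lambda_c$, there are at least $2^{d/2}$ clusters.*

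The exponent $\Delta^2/8$ is that of the Bayes error. Part (a) needs a much smaller remainder than (2), which the next lemma provides.

**Lemma 3.** *For every $\epsilon>0$ there is $c>0$ such that, for all large $d$, every partition with $\gamma$-masses $a_i$ and $\gamma$-centroids $\bar x_i$ satisfies*

$$\frac1d\sum_ia_i|\bar x_i|^2\le(\lambda_c+\epsilon)\frac{\mathrm{Per}_\gamma(\mathcal A)}{\sqrt d}+e^{-cd}.$$

*Proof.* Write $\mathrm{Per}=\mathrm{Per}_\gamma(\mathcal A)$. The divergence theorem gives $\sum_ia_i|\bar x_i|\le2\,\mathrm{Per}$. Let $\mathcal I=\{i:|\bar x_i|>\epsilon\sqrt d\}$. Then

$$\sum_{i\notin\mathcal I}a_i|\bar x_i|^2\le2\epsilon\sqrt d\,\mathrm{Per},\qquad\sum_{i\in\mathcal I}a_i\le\frac{2\,\mathrm{Per}}{\epsilon\sqrt d}.\tag{21}$$

Use Proposition 2 with $\mu=\gamma$, $M=0$ and $t=\epsilon$. Then $Z\sim\mathcal N(0,(1+\epsilon)\mathrm I)$, $\mathbb Ev_i(Z)=a_i$ and $\mathbb E[Zv_i(Z)]=a_i\bar x_i$. For $i\in\mathcal I$ and $u=\bar x_i/|\bar x_i|$, Cauchy–Schwarz gives

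$$a_i|\bar x_i|^2\le\mathbb E\big[v_i(Z)\langle Z,u\rangle^2\big].$$

Put $R=(1+\epsilon)\sqrt d$ and $\zeta=\langle z,u\rangle/|z|$, and consider the vector field

$$Y(z)=\min(|z|,R)^3\,\zeta\,\big(u-\zeta z/|z|\big).$$

It is tangent to centered spheres, and

$$|Y|\le\frac{R^3}2,\qquad\operatorname{div}Y=\frac{\min(|z|,R)^3}{|z|}\,(1-d\zeta^2).$$

The density of $Z$ is radial, so $-\mathbb E[v_i\operatorname{div}Y]=\mathbb E\langle\nabla v_i,Y\rangle$. Hence

$$d\,\mathbb E\big[v_i(Z)\langle Z,u\rangle^2;\,|Z|\le R\big]\le\frac{R^3}2\,\mathbb E|\nabla v_i(Z)|+R^2a_i.$$

Sum over $\mathcal I$, and use (4) and (21):

$$\sum_{i\in\mathcal I}a_i|\bar x_i|^2\le\Big(\frac{(1+\epsilon)^3}{\sqrt2}\sqrt d+O_\epsilon(1)\Big)\mathrm{Per}+\mathbb E\big[|Z|^2;\,|Z|>R\big].$$

The last term is exponentially small in $d$. Add the first bound in (21), divide by $d$, and rename $\epsilon$. ∎

*Proof of Theorem 3.* We first treat a clustering with $\Psi(\mathcal A)\le\mathrm{OPT}(\lambda)+e^{-d}$. Let $a_{qi}$ and $\bar x_{qi}$ be the mass and centroid of $A_i$ under $\gamma_q$, and put $\mathcal E=\sum_{q,i}\pi_qa_{qi}|\bar x_{qi}-y_i|^2$. We have $\mathrm{Per}_\mu=\sum_q\pi_q\mathrm{Per}_{\gamma_q}$. The variance decomposition and Lemma 3, applied to each component, give

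$$D(\mathcal A)\ge1-(\lambda_c+\epsilon)\frac{\mathrm{Per}_\mu(\mathcal A)}{\sqrt d}+\frac{\mathcal E}d-e^{-cd}.\tag{22}$$

The Voronoi clustering with exemplars $\theta_q$ has $D\le1$. On the boundary of its $q$-th cell, $f$ is at most the density of $\gamma_q$. Integrating over the bisecting hyperplanes bounds its perimeter by $Q^2e^{-\Delta^2/8}$.

**Above the threshold:** Take $\epsilon=(\lambda-\lambda_c)/2$ and compare with the Voronoi clustering. After decreasing $c$, (22) gives

$$\epsilon\,\mathrm{Per}_\mu(\mathcal A)+\mathcal E/\sqrt d\le C\beta,\qquad\beta=e^{-\Delta^2/8}+e^{-cd}.$$

Since $\beta=O(d^{-1/2})$, we have $\mathcal E=O(1)$. By Gaussian isoperimetry, $1-\max_ia_{qi}\le C\,\mathrm{Per}_{\gamma_q}(\mathcal A)$. So each $q$ has a cell $i(q)$ with $a_{q,i(q)}\ge1-C\beta\ge1/2$.

A set of Gaussian mass at least $1/2$ has its centroid within distance 1 of the mean. The bound on $\mathcal E$ therefore gives $|y_{i(q)}-\theta_q|=O(1)$. Since $\Delta\to\infty$, the cells $i(q)$ are distinct.

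**Below the threshold:** At $D=1/2$, the function minimized in (18) has value $\frac12+\frac\lambda{\sqrt2}$ and derivative $1-\sqrt2\lambda>0$. So there is a quantized Gaussian channel $\omega$, with Fisher information at most $J$ everywhere, such that

$$D(\omega)+\lambda\sqrt{J/2}<\frac12+\frac\lambda{\sqrt2}.$$

Subdivide the $q$-th Voronoi cell by applying Lemma 2 to the product channel translated to $\theta_q$. By (7), the expected perimeter is at most $\sqrt{dJ/2}+Q^2$. A point $X\sim\gamma_q$ leaves its Voronoi cell with probability $o(1)$, and its exemplar is always within distance $|X-\theta_q|+O(\sqrt d)$ of it. The expected distortion is thus at most $D(\omega)+o(1)$. Hence there is $\eta>0$ such that, for large $d$,

$$\mathrm{OPT}(\lambda)\le\frac12+\frac\lambda{\sqrt2}-\eta.$$

On the other hand, (22) gives

$$\Psi(\mathcal A)\ge D(\mathcal A)+\frac\lambda{\lambda_c+\epsilon}\big(1-D(\mathcal A)\big)-e^{-cd}.$$

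The right side increases with $D(\mathcal A)$. For a sufficiently small fixed $\epsilon$, the last two bounds force $D(\mathcal A)\le\frac12-\epsilon$. Shannon's lower bound [4], applied to each $\gamma_q$, shows that $k$ exemplars have distortion at least $k^{-2/d}$. For large $d$ there are therefore at least $2^{d/2}+1$ cells of positive mass.

**Passing to the sample:** Fix $d\ge d_0$, and suppose the failure probability does not tend to 0. Pass to a subsequence on which it stays bounded below and $\min\Psi_n\to\mathrm{OPT}(\lambda)$ almost surely. With positive probability, there are failing minimizers for infinitely many $n$.

Apply to these minimizers the lower-bound construction of Proposition 1, with $\epsilon+\epsilon_R\le e^{-d}$ and with $\epsilon$ and $\mu(B_R^c)$ less than $\min_q\pi_q/2$. Before taking the limit, split the merged groups into boundedly many subgroups, each of which is a single cluster or contains at most $\epsilon n$ points. The limiting clustering has cost at most $\mathrm{OPT}(\lambda)+e^{-d}$.

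In case (b), it has fewer than $2^{d/2}+1$ cells of positive mass, which is a contradiction.

In case (a), each cell $A_{i(q)}$ has mass at least $\pi_q/2$, so it is a limit of single clusters. The cube counts concentrate for each component separately, and $u^n$ converges to an indicator vector. Thus the fraction of the sample that comes from component $q$ and lies in this cluster has lower limit at least $\pi_qa_{q,i(q)}$. After doubling $C$, this is again a contradiction. ∎

## 4. CONCLUSION

Under assumptions (A) and (B), the large-sample optimum of DEC in high dimension is that of a convex relaxation with the balancing parameter multiplied by $\sqrt2$. For the product models of Section 3.1, this gives an exact rate-distortion formula in which discrimination is priced by Fisher information. For the Gaussian mixtures of Section 3.2, a single critical value separates recovery of the components from fragmentation into exponentially many clusters. Sample sizes growing jointly with the dimension, and the performance of belief propagation, are not addressed here.
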